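# An integral test for generic uniform error bounds of convex inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inclusion $Ax-b\in K$, where $K\subset\mathbb R^m$ is closed and convex and the range of the linear mapping $A$ has codimension $k$, with $2\le k<m$. We ask for a global error bound $\gamma\,(d+(1+\|b\|)\,\omega(d))$, where $d$ is the residual, $\omega$ is nondecreasing, and one constant $\gamma$ serves all consistent $b$. If $\omega^{-(k+1)}$ is integrable at zero, such a bound holds for every $K$ and almost every range, with no constraint qualification. Otherwise it fails for almost every range when $K$ is a typical compact convex set in the sense of Baire category. In particular, every Hölder exponent below $1/(k+1)$ is generically available for all $K$, but $1/(k+1)$ itself is not. The same test governs the continuity of linearly perturbed convex multifunctions with compact graph.

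**Keywords** Error bound · Convex inclusion · Generic property · Shadow boundary · Convex multifunction

## 1 Introduction

Error bounds estimate the distance to a solution set by means of a residual. We consider them for the convex inclusion problem

$$Ax-b\in K, \tag{1}$$

in which $K\subset\mathbb R^m$ is nonempty, closed and convex, $X$ is a normed space, and $A:X\to\mathbb R^m$ is linear and continuous. Let $S_b$ be the solution set, $d_b(x):=\operatorname{dist}(Ax-b,K)$ the residual, $L:=A(X)$ the range, and $k:=m-\dim L$. The problem is consistent exactly when $b\in L-K$.

For polyhedral $K$, Hoffman's theorem [7] gives $\operatorname{dist}(x,S_b)\le\gamma\,d_b(x)$ with one constant for all consistent $b$. Burke and Tseng [3] obtained a uniform bound for general $K$ under the constraint qualification

$$L+K_\infty=\mathbb R^m, \tag{2}$$

where $K_\infty$ is the recession cone. He [6] weakened (2) and covered every consistent $b$. These hypotheses remain restrictive. If $K$ is compact with nonempty interior, both of them force $A$ to be surjective.

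Without a constraint qualification, nonlinear error bounds are known for semidefinite systems [11,15], amenable cones [10] and convex polynomial inequalities [2]. They rely on the particular structure of $K$. Generic transversality, as in Ref. [4], discards a null set of parameters $b$, and so gives no information at the boundary of $L-K$.

In this paper $K$ is arbitrary and every consistent $b$ is kept. Only a null set of subspaces $L$ is discarded. Call $\omega:[0,\infty)\to[0,\infty)$ a *modulus* if it is nondecreasing and is positive on $(0,\infty)$. We ask whether there is $\gamma>0$ such that

$$\operatorname{dist}(x,S_b)\le\gamma\Big(d_b(x)+(1+\|b\|)\,\omega(d_b(x))\Big)\quad\text{for all }x\in X,\ b\in L-K. \tag{3}$$

For $2\le k<m$, the answer is decided by the condition

$$\int_0^1\frac{dt}{\omega(t)^{k+1}}<\infty. \tag{4}$$

If (4) holds, then for every $K$ the bound (3) holds for almost every $L$ (Theorem 3.1). If (4) fails, then for a typical compact convex $K$ the bound fails for almost every $L$ (Theorem 4.1). The alternative has the same form as Khintchine's theorem in Diophantine approximation. Section 5 transfers it to convex multifunctions.

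The closest earlier work is geometric. Ewald, Larman and Rogers [5] and Zalgaller [16] showed that, for almost every $L$, each translate of $L$ supporting a given convex body touches it at one point only. Exceptional directions and the size of shadow boundaries were studied further in Refs. [8,12,17]. Our proof that (4) is sufficient is a quantitative form of the slicing and cap covering method of Ref. [5].

The main work is to prove necessity. At a single scale $t$, the measure of the unfavorable subspaces is at most of order $t/\omega(t)^{k+1}$. These contributions may be small and have a very slowly divergent sum. We make them add up by a random construction that reuses almost all of the same piece of boundary at arbitrarily many scales. This needs $k\ge2$; see Remark 3.1.

## 2 Preliminaries

The spaces $\mathbb R^n$ carry the Euclidean norm, with closed unit ball $\mathbb B$ and Lebesgue measure $|\cdot|$. Fix $1\le k<m$. Let $\mathcal G$ be the set of subspaces of $\mathbb R^m$ of codimension $k$, and let $\mu$ be its rotation invariant probability measure. "Almost every $L$" refers to $\mu$. When $X=\mathbb R^{m-k}$, this is the same as Lebesgue almost every matrix $A$.

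Let $\mathcal K$ be the complete metric space of nonempty compact convex subsets of $\mathbb R^m$ with the Hausdorff distance. For a nonempty compact convex set $P$ with support function $\sigma_P$, a unit vector $y$ and $t\ge0$, put

$$\operatorname{cap}(P,y,t):=\{p\in P:\langle y,p\rangle\ge\sigma_P(y)-t\}.$$

We use two classical facts about a convex body $H\subset\mathbb R^k$; see Ref. [13]. If $w$ is its centroid, then

$$w-\tfrac1k(H-w)\subset H,\qquad\text{and hence}\qquad |H-H|\le(k+1)^k|H|. \tag{5}$$

Also, the points of $H$ within distance $t$ of its boundary have volume at most $t$ times its surface area, and surface area is monotone under inclusion.

Let $K\in\mathcal K$ and $L\in\mathcal G$. Call $z'\in K$ a *shadow point* if some nonzero linear functional vanishing on $L$ attains its maximum over $K$ at $z'$. Define

$$\Delta_{K,L}(t):=\max\{\|z-z'\|: z\in K,\ z'\text{ a shadow point},\ \operatorname{dist}(z-z',L)\le t\}.$$

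This function is nondecreasing in $t$. By compactness it is upper semicontinuous, hence measurable, in $L$.

## 3 Error bound for almost all convex inclusions

We first record Corollary 3.3 of Ref. [6].

**Lemma 3.1** *Under (2), there is $\gamma>0$ such that $\operatorname{dist}(x,S_b)\le\gamma\,d_b(x)$ for all $x\in X$ and $b\in L-K$.*

The next lemma connects $\Delta$ with error bounds.

**Lemma 3.2** *Let $K,K_0\in\mathcal K$, $L\in\mathcal G$ and $t\ge0$.*

(a) *$\Delta_{K,L}(Tt)\le T\Delta_{K,L}(t)$ for $T\ge1$.*

(b) *If $z\in K$ and $w\in K+L$, then $\operatorname{dist}(z,K\cap(w+L))\le\Delta_{K,L}(\operatorname{dist}(z-w,L))$.*

(c) *$\Delta_{K_0+\alpha K,L}(\alpha t)\ge\alpha\Delta_{K,L}(t)$ for $\alpha>0$.*

*Proof* For (a), replace $z$ by $z'+(z-z')/T$ in the definition.

For (b), let $\Pi$ be the orthogonal projection onto $L^\perp$. We may assume that $t:=\|\Pi(w-z)\|>0$. Let $T\ge1$ be maximal with $\Pi z+T\,\Pi(w-z)\in\Pi K$, and write this point as $\Pi z'$ with $z'\in K$. It lies on the boundary of $\Pi K$ in $L^\perp$, so $z'$ is a shadow point. The point $z+(z'-z)/T$ belongs to $K\cap(w+L)$. Its distance from $z$ is at most $\Delta_{K,L}(Tt)/T\le\Delta_{K,L}(t)$.

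For (c), take $z,z'$ realizing $\Delta_{K,L}(t)$. Let $z_0$ maximize over $K_0$ the functional associated with $z'$, and use the pair $z_0+\alpha z$, $z_0+\alpha z'$. □

The following estimate uses a cap covering of the kind developed in Refs. [1,5]. In this section $C$ denotes constants depending only on $k$ and $m$.

**Lemma 3.3** *Let $P,P'\subset\mathbb B$ be nonempty compact convex sets in $\mathbb R^k$, and let $0<t\le1$. Then*

$$\Big|\bigcup_{\|y\|=1}\big(\operatorname{cap}(P,y,t)-\operatorname{cap}(P',y,t)+t\mathbb B\big)\Big|\le Ct.$$

*Proof* Put $W:=P+P'+t\mathbb B$ and $W_y:=\operatorname{cap}(W,y,3t)$. The set $W_y$ contains a ball of radius $t$, and it contains $\operatorname{cap}(P,y,t)+\operatorname{cap}(P',y,t)$. Let $w_y$ be its centroid and put $M_y:=\frac12(w_y+W_y)\subset W_y$.

Choose a maximal family $M_{y_1},\dots,M_{y_n}$ of pairwise disjoint sets of this form. It is finite by comparison of volumes. These sets lie within $3t$ of the boundary of $W\subset3\mathbb B$, so

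$$\sum_i|W_{y_i}|=2^k\sum_i|M_{y_i}|\le Ct. \tag{6}$$

Given $y$, choose $i$ such that $M_y$ meets $M_{y_i}$. The affine function $\phi:=\sigma_W(y_i)-\langle y_i,\cdot\rangle$ is nonnegative on $W$ and is at most $3t$ at some point of $M_y$. Hence $\phi(w_y)\le6t$. By (5), $\phi\le6(k+1)t$ on $W_y$.

Fix maximizers $p_i,p_i'$ of $\langle y_i,\cdot\rangle$ over $P,P'$. For $p\in\operatorname{cap}(P,y,t)$ and $p'\in\operatorname{cap}(P',y,t)$,

$$\langle y_i,p_i-p\rangle+\langle y_i,p_i'-p'\rangle+t=\phi(p+p')\le6(k+1)t.$$

Both inner products are nonnegative. Thus, for $v\in t\mathbb B$, the points $p+p_i'+v$ and $p_i+p'$ belong to $H_i:=\operatorname{cap}(W,y_i,(6k+7)t)$. Consequently

$$p-p'+v\in H_i-H_i+p_i-p_i'.$$

The homothety with ratio $3/(6k+7)$ about a zero of $\phi$ in $W$ maps $H_i$ into $W_{y_i}$. By (5), $|H_i-H_i|\le C|W_{y_i}|$. Now apply (6). □

**Proposition 3.1** *If $K\in\mathcal K$ and $K\subset R\mathbb B$ with $R>0$, then for all $r,t>0$,*

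$$\mu\{L:\Delta_{K,L}(t)\ge r\}\le C\,\frac{R^k\,t}{r^{k+1}}.$$

*In particular, $\Delta_{K,L}(0)=0$ for almost every $L$.*

*Proof* By scaling, let $R=1$. Only $r\le2$ and $t\le1$ need consideration. Let $G$ be uniformly distributed in the Frobenius unit ball of $\mathbb R^{k\times m}$. Then $\ker G$ has distribution $\mu$.

Put $\rho:=r/(2\sqrt m)$. If $\Delta_{K,\ker G}(t)\ge r$, there are $z,z'\in K$, a unit vector $y\in\mathbb R^k$ and an index $j$ with

$$\langle y,Gz'\rangle=\sigma_{GK}(y),\qquad\|Gz-Gz'\|\le t,\qquad|z_j-z_j'|\ge2\rho. \tag{7}$$

Fix $j$ and all columns of $G$ except the $j$th, which we call $g$. Let $G_0$ be $G$ with this column replaced by zero, and put $P_i:=G_0\{w\in K:w_j=i\rho\}$ for $i\in\mathbb Z$. These sets lie in $\mathbb B$ and do not depend on $g$. At most $3/\rho$ of them are nonempty.

Under (7), the segment $[z,z']$ contains points $w,w'$ with $w_j=i\rho$ and $w_j'=(i+1)\rho$ for some $i$. Both $Gw$ and $Gw'$ lie in $\operatorname{cap}(GK,y,t)$. Since $P_i+i\rho g\subset GK$, and likewise for $i+1$,

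$$\rho g=G_0w-G_0w'+G(w'-w)\in\operatorname{cap}(P_i,y,t)-\operatorname{cap}(P_{i+1},y,t)+t\mathbb B.$$

By Lemma 3.3, the possible columns $g$ have measure at most $Ct\rho^{-k-1}$. Integrate over the other columns and sum over $j$. The last assertion follows by letting $t\to0$ and then $r\to0$. □

**Theorem 3.1** *Let $1\le k<m$, let $K\subset\mathbb R^m$ be nonempty, closed and convex, and let the modulus $\omega$ satisfy (4). Then almost every $L\in\mathcal G$ has the following property: for each continuous linear $A:X\to\mathbb R^m$ with range $L$, there is $\gamma>0$ such that (3) holds.*

*Proof* Put $K_n:=K\cap2^n\mathbb B$, and consider those $n\ge0$ for which this set is nonempty. For $i\ge0$, Proposition 3.1 gives

$$\mu\{L:\Delta_{K_n,L}(2^{-i})\ge2^n\omega(2^{-i})\}\le C\,2^{-n}\,2^{-i}\omega(2^{-i})^{-k-1}.$$

By (4), these numbers are summable over $n$ and $i$. So almost every $L$ lies in only finitely many of the sets on the left. We use Lemma 3.2(a) between consecutive dyadic values of $t$, and the bound $\Delta_{K_n,L}\le2^{n+1}$ for $t\ge1$. This yields $\gamma_1=\gamma_1(L)$ such that

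$$\Delta_{K_n,L}(t)\le\gamma_12^n\omega(t)\quad\text{for all }n\text{ and all }t>0. \tag{8}$$

Almost every $L$ also satisfies $\Delta_{K_\infty\cap\mathbb B,L}(0)=0$. Fix $L$ with both properties.

If (2) holds, Lemma 3.1 applies. Otherwise the convex cone $L+K_\infty$ lies in a half-space, so $0$ is a shadow point of $K_\infty\cap\mathbb B$. It follows that $L\cap K_\infty=\{0\}$. Hence there is $\rho\ge1$ with

$$\|z\|\le\rho\,(1+\operatorname{dist}(z,L))\quad\text{for all }z\in K,$$

since normalizing a violating sequence would produce a unit vector in $L\cap K_\infty$.

Let $b\in L-K$, $w:=Ax-b$ and $d:=d_b(x)$. We may assume that $d>0$. Let $z$ be the point of $K$ nearest to $w$, and put $F:=K\cap(w+L)\ne\emptyset$. Both $z$ and $F$ lie in $\rho(1+\|b\|+d)\mathbb B$.

If $d\ge1+\|b\|$, then $\operatorname{dist}(z,F)\le4\rho d$. Otherwise choose $n$ with $2\rho(1+\|b\|)\le2^n<4\rho(1+\|b\|)$. Lemma 3.2(b), applied to $K_n$, and (8) give

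$$\operatorname{dist}(z,F)\le4\rho\gamma_1(1+\|b\|)\,\omega(d).$$

Finally, $A$ has a bounded linear right inverse $A^+:L\to X$, and

$$\operatorname{dist}(x,S_b)\le\|A^+\|\operatorname{dist}(w,F)\le\|A^+\|\,(d+\operatorname{dist}(z,F)).$$

This proves (3). □

*Remark 3.1* For $k=1$ and compact $K$, condition (4) is not necessary. By Alexandrov's theorem, for almost every unit vector $y$ there are $\bar z$ and $\gamma>0$ such that

$$\sigma_K(y+v)\le\sigma_K(y)+\langle\bar z,v\rangle+\gamma\|v\|^2\quad\text{for all }v,$$

and similarly at $-y$. For $z\in\operatorname{cap}(K,y,t)$ this gives $\langle v,z-\bar z\rangle\le t+\gamma\|v\|^2$, whence $\|z-\bar z\|\le2\sqrt{\gamma t}$. Thus $\Delta_{K,y^\perp}(t)=O(\sqrt t)$. By Lemma 3.2(b), (3) holds with $\omega(t)=\sqrt t$, although the integral in (4) diverges.

## 4 Necessity of the integral condition

From now on $2\le k<m$, and $c,C$ denote positive constants depending only on $k$. Put

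$$N:=2(16k)^{k-1},\qquad r_j:=N^{-j}.$$

We begin by replacing the divergent integral with a regular divergent series.

**Lemma 4.1** *If the modulus $\omega$ violates (4), there are numbers $p_j$, $j\ge1$, and a set $I$ of positive integers such that*

$$j^{-2}\le p_j\le1,\qquad p_{j+1}\le2p_j\quad(j\ge1),\qquad\sum_{j\in I}p_j=\infty,$$

*and $\omega(2p_jr_j^{k+1})\le r_j/2$ for every $j\in I$.*

*Proof* Divergence implies $\omega(0+)=0$. Hence the numbers $t_j:=\sup\{t\in(0,1]:\omega(t)\le r_j/2\}$ are positive, and they decrease to zero. Since $\omega>r_{j+1}/2$ on $(t_{j+1},t_j]$, divergence also gives $\sum_jt_jr_j^{-k-1}=\infty$. Therefore the numbers $q_j:=\min\{1,t_j/(4r_j^{k+1})\}$ satisfy $\sum_jq_j=\infty$ and $\omega(2q_jr_j^{k+1})\le r_j/2$. Define

$$q_j':=\max\{q_j,j^{-2}\},\qquad p_j:=\max_{i\ge j}2^{j-i}q_i',\qquad I:=\{j:p_j=q_j\}.$$

Only the divergence over $I$ needs proof. If $i$ attains the maximum defining $p_j$, then $p_i=q_i'$. Consequently

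$$\sum_jq_j\le\sum_jp_j\le2\sum_{i:\,p_i=q_i'}q_i'\le2\sum_{i\in I}p_i+2\sum_ii^{-2}.\qquad\square$$

Fix such $p_j$ and $I$, and put $\eta_j:=p_jr_j^k$. Let $f:\mathbb R^k\to\mathbb R$ be convex, $D$ a closed cube and $u$ a unit vector. For $j\in I$, $r=r_j/2$ and $x$ with $x\pm ru\in D$, consider

$$\tau_-:=\frac{f(x)-f(x-ru)}r,\qquad\tau_+:=\frac{f(x+ru)-f(x)}r.$$

Let $E(f,D,u)$ be the union of those intervals $[\tau_-,\tau_+]$ for which

$$\tau_+-\tau_-\le2\eta_j. \tag{9}$$

Thus $\tau\in E(f,D,u)$ means that the graph of $f$ contains a nearly straight arc in the direction $(u,\tau)$. The set depends only on $f|_D$. Adding to $f$ an affine function with gradient $y$ translates it by $\langle u,y\rangle$. If $f$ is $\lambda$-Lipschitz, the set lies in $[-\lambda,\lambda]$.

A *random convex function* will mean a convex function on $\mathbb R^k$ that is jointly continuous in $x$ and in a random parameter from a compact metric space. The relation $\tau\in E(f,D,u)$ then defines a $\sigma$-compact set in the variables (parameter, $u$, $\tau$). This justifies the uses of Fubini's theorem below.

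Let $D_s:=[-r_s/2,r_s/2]^k$. We say that $\mathrm P(s,\alpha)$ holds if there is a random convex function $f$, with $f(0)=0$ and Lipschitz constant at most $r_s^{3/2}$, such that

$$\mathbb E\,|E(f,D_s,u)|\ge\alpha\,r_s^k\quad\text{for every unit vector }u.$$

This is trivially true for $\alpha\le0$. Finally, put

$$n(s):=\lfloor s/(30k)\rfloor,\qquad h(s):=N^{-n(s)},\qquad J(s):=\{s+2,\dots,s+n(s)\}.$$

The next lemma is the central step. It adds the contribution of every scale in $I\cap J(s)$ and keeps almost all that was obtained at finer scales.

**Lemma 4.2** *There are $\bar s,c_0,C_0>0$, depending only on $k$, with the following property. If $s\ge\bar s$ and $s'\ge2ks$ are integers and $\alpha\le1$, then $\mathrm P(s',\alpha)$ implies*

$$\mathrm P\Big(s,\ \alpha-C_0h(s)+c_0\sum_{j\in I\cap J(s)}p_j\Big).$$

*Proof* We may assume that $\alpha\ge0$. Let $f$ be given by $\mathrm P(s',\alpha)$. Write $\ell:=r_s$, $\ell':=r_{s'}$, $h:=h(s)$, $J:=J(s)$, and set

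$$a:=\ell h^{2k+3},\qquad\lambda:=\ell^kh^{k+1},\qquad\kappa:=\frac\lambda{\sqrt k\,\ell},\qquad\zeta:=\frac{\kappa h\ell'}{8\sqrt k}=\frac{\ell^{k-1}h^{k+2}\ell'}{8k}.$$

We have $h^{4k+6}\ge\ell^{1/4}$, $\ell'\le\ell^{2k}$, and $\eta_j\ge(2s)^{-2}\ell^kh^k$ for $j\in J$. Hence, if $\bar s$ is large,

$$\ell'\le ha,\qquad(\ell')^{3/2}\le\zeta\le\lambda/4,\qquad\lambda\le\frac{\eta_j}{8k}\quad(j\in J). \tag{10}$$

*Step 1: joining copies of $f$.* Consider the cubes $P=o_P+D_{s'}$ that are contained in $D_s$ and have centers $o_P\in(1+h)\ell'\mathbb Z^k$. There are at least $(1-Ch)(\ell/\ell')^k$ of them. For each one take a copy $f_P$ of $f$ and a vector $\xi_P$ uniformly distributed in $\zeta\mathbb B$, all independent. Define

$$\varphi_P(x):=\kappa\big(\langle o_P,x\rangle-\tfrac12\|o_P\|^2\big)+\langle\xi_P,x-o_P\rangle+f_P(x-o_P),\qquad\varphi:=\max_P\varphi_P.$$

The function $\varphi$ is convex, with Lipschitz constant at most $\lambda/2+2\zeta\le\lambda$. We claim that

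$$\varphi=\varphi_P\quad\text{on }P. \tag{11}$$

Let $x\in P$, $P'\ne P$ and $v:=o_{P'}-o_P$. Every nonzero coordinate of $v$ has absolute value at least $(1+h)\ell'$, so $2\langle v,x-o_P\rangle\le\|v\|^2/(1+h)$. The first term of $\varphi_P(x)$ therefore exceeds that of $\varphi_{P'}(x)$ by

$$\frac\kappa2\big(\|v\|^2-2\langle v,x-o_P\rangle\big)\ge\frac{\kappa h\ell'}2\|v\|=4\sqrt k\,\zeta\|v\|.$$

The remaining terms of the two functions have total absolute value at most $2\zeta(2\|x-o_P\|+\|v\|)\le4\sqrt k\,\zeta\|v\|$. This proves (11).

*Step 2: adding a piecewise affine function.* Put $\Theta:=16kN$ and

$$\beta_{j,i}:=\Theta^{k-1-i}\eta_j\qquad(j\in J,\ 1\le i\le k-1).$$

Order these weights lexicographically by $(j,i)$. Since $\eta_j/\eta_{j+1}\ge N^k/2=\Theta^{k-1}$, each weight is at least $\Theta$ times the next. Thus every weight $\beta$ satisfies

$$N\cdot(\text{sum of the weights following }\beta)\le\frac\beta{8k}. \tag{12}$$

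Moreover, $N\sum\beta_{j,i}\le\Theta^{k-1}\eta_{s+2}\le\ell^k$.

Write $t\in[0,r_{s+1})$ in base $N$ as $t=\sum_{j\ge s+2}\delta_j(t)r_j$. For $i<k$, let $g_i$ be the continuous piecewise affine function with $g_i(0)=0$ and right derivative

$$g_i'(t)=\sum_{j\in J}\beta_{j,i}\,\delta_j(t)\quad\text{on }[0,r_{s+1}).$$

Put $M:=4\ell^{k+1}/a$. Let $\psi$ be the continuous piecewise affine function with $\psi(0)=0$ and right derivative $M\lfloor t/a\rfloor$ on $[-k\ell,k\ell)$. Extend each of these functions to $\mathbb R$ by continuing its first and last affine pieces. Clearly $\psi$ is convex, and the $g_i$ are convex by (12).

Choose a uniformly distributed orthonormal basis $e_1,\dots,e_k$, independently of Step 1. For the rest of the proof, coordinates refer to this basis: $x_i:=\langle x,e_i\rangle$ and $u_i:=\langle u,e_i\rangle$. Define

$$g(x):=\sum_{i<k}g_i(x_i),\qquad F(x):=g(x)+\psi(x_k)+\varphi(x)-\varphi(0).$$

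Then $F$ is a random convex function with $F(0)=0$. Its Lipschitz constant is at most

$$\ell^k+4k\ell^kh^{-4k-6}+\lambda\le C\ell^{k-1/4}\le\ell^{3/2},$$

because $k\ge2$ and $\bar s$ is large.

Fix a unit vector $u$. The vector $(u_1,\dots,u_k)$ is uniformly distributed on the sphere. Consider the events

$$\Omega_0:=\{|u_k|\ge h,\ 1-u_k^2\ge h^2\},$$

$$\Omega_j:=\Big\{u_i\ge\frac1k\ \text{ for all }i<k,\quad\frac a{2r_j}<u_k\le\frac a{r_j}\Big\}\qquad(j\in J).$$

They are pairwise disjoint, since $a/r_j<h$ and $N\ge2$. Their probabilities satisfy

$$\mathbb P(\Omega_0)\ge1-Ch,\qquad\mathbb P(\Omega_j)\ge c\,a/r_j. \tag{13}$$

On each of them $|u_k|\ge a/\ell$, so

$$M|u_k|\ge4\ell^k. \tag{14}$$

*Step 3: the contribution of $\Omega_j$, for $j\in I\cap J$.* Assume that $\Omega_j$ occurs, and put $\theta:=\eta_j/(8k)$. Divide $[0,r_{s+1})^{k-1}$ into cubic cells of side $r_j$. A cell fixes all digits up to level $j$, and hence fixes the number

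$$v:=\sum_{j'\in J,\ j'\le j}\ \sum_{i<k}u_i\,\beta_{j',i}\,\delta_{j'}(x_i)\in[0,\ell^k].$$

By (12), the derivative of $g$ in the direction $u$ lies in $[v,v+\theta]$ over that cell.

The numbers $v$ of distinct cells differ by at least $7\theta$. Indeed, the first digit at which the cells differ has a weight $\beta\ge\eta_j$ and changes $v$ by at least $\beta/k$. All later digits together change it by at most $\beta/(8k)$.

Take a cell with $\delta_j(x_{k-1})<N-1$; at least half of the cells qualify. Its neighbor in the direction $e_{k-1}$ has the number $v'=v+u_{k-1}\eta_j$, so $8\theta\le v'-v\le\eta_j$. Take also an integer $\nu$ with $0\le\nu<r_{s+1}/a$. Let $(x_1,\dots,x_{k-1})$ be the center of the common facet of the two cells, and let $x_k=(\nu+\frac12)a$.

With $r=r_j/2$, the two halves of the segment $[x-ru,x+ru]$ lie over the two cells. The whole segment lies in the slab $\nu a\le x_k\le(\nu+1)a$. It also lies in $\sqrt k\,r_{s+1}\mathbb B\subset D_s$. By (10), $\varphi$ is $\theta$-Lipschitz. The difference quotients of $F$ on this segment therefore satisfy

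$$\tau_-\in\nu Mu_k+[v-\theta,\ v+2\theta],\qquad\tau_+\in\nu Mu_k+[v'-\theta,\ v'+2\theta].$$

Hence $\tau_+-\tau_-\le\eta_j+3\theta\le2\eta_j$, which is (9), and

$$\nu Mu_k+[v+2\theta,\ v+7\theta]\subset E(F,D_s,u).$$

These intervals are disjoint for distinct cells by the separation of the numbers $v$. They are disjoint for distinct $\nu$ by (14). Thus on $\Omega_j$,

$$|E(F,D_s,u)|\ge\frac12\Big(\frac{r_{s+1}}{r_j}\Big)^{k-1}\frac{r_{s+1}}a\cdot5\theta\ge c\,\ell^kp_j\,\frac{r_j}a.$$

Together with (13), this gives

$$\mathbb E\big[|E(F,D_s,u)|\,\mathbf 1_{\Omega_j}\big]\ge c_0\,p_j\,\ell^k. \tag{15}$$

*Step 4: the contribution of $\Omega_0$.* Condition on a basis for which $\Omega_0$ occurs. The affine pieces of $g(x)+\psi(x_k)$ are separated by at most $C\ell/a$ hyperplanes. Each hyperplane meets at most $C(\ell/\ell')^{k-1}$ of the cubes $P$. Call a cube *good* if it meets none of them. By (10), there are at least $(1-Ch)(\ell/\ell')^k$ good cubes.

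A good cube $P$ lies in a slab $\nu a<x_k<(\nu+1)a$, and $\nabla g$ is constant on it. Put

$$t_P:=\nu Mu_k+\langle u,\nabla g(o_P)\rangle+\kappa\langle u,o_P\rangle.$$

By (11), the set $E(F,D_s,u)$ contains

$$E_P:=t_P+\langle u,\xi_P\rangle+E(f_P,D_{s'},u)\subset[t_P-2\zeta,\ t_P+2\zeta].$$

Given the basis, these random sets are independent. Write $\mathbb E|E(f,D_{s'},u)|=\alpha_u(\ell')^k$, so that $\alpha_u\ge\alpha$, and define

$$Z(\tau):=\sum_{P\text{ good}}\mathbb P(\tau\in E_P).$$

Then

$$\int Z(\tau)\,d\tau\ge(1-Ch)\,\alpha_u\,\ell^k. \tag{16}$$

We next bound $Z(\tau)$ from above. The density of $\langle u,\xi_P\rangle$ is at most $C/\zeta$, so each summand is at most $C\alpha_u(\ell')^k/\zeta$. A nonzero summand requires $|\tau-t_P|\le2\zeta$. This implies $|\tau-\nu Mu_k|\le\ell^k+\lambda<2\ell^k$, which determines $\nu$ by (14).

The gradient $\nabla g$ takes at most $h^{1-k}$ values. For each value, $\langle u,o_P\rangle$ is confined to an interval of length $4\zeta/\kappa\le\ell'$. The corresponding cubes lie in the intersection of $D_s$ with a slab of width $a$ normal to $e_k$ and a slab of width $C\ell'$ normal to $u$. Since $1-u_k^2\ge h^2$, this intersection has volume at most $C\ell^{k-2}a\ell'/h$. It follows that

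$$Z(\tau)\le C\,h^{1-k}\cdot\frac{\ell^{k-2}a\ell'}{h\,(\ell')^k}\cdot\frac{\alpha_u(\ell')^k}\zeta\le Ch\,\alpha_u.$$

By independence,

$$\mathbb P\Big(\tau\in\bigcup_{P\text{ good}}E_P\Big)\ge1-e^{-Z(\tau)}\ge\frac{Z(\tau)}{1+Z(\tau)}\ge\frac{Z(\tau)}{1+Ch\alpha_u}.$$

Integrate over $\tau$ and use (16). Since $\alpha_u\ge\alpha$ and $0\le\alpha\le1$, the conditional expectation of $|E(F,D_s,u)|$ is at least

$$(1-Ch)\frac{\alpha_u}{1+Ch\alpha_u}\,\ell^k\ge\frac{1-Ch}{1+Ch}\,\alpha\,\ell^k.$$

By (13),

$$\mathbb E\big[|E(F,D_s,u)|\,\mathbf 1_{\Omega_0}\big]\ge(\alpha-C_0h)\,\ell^k.$$

Adding this to the inequalities (15) proves the lemma. □

**Proposition 4.1** *There is $c_1>0$, depending only on $k$, with the following property. For every modulus $\omega$ violating (4), there are $Q\in\mathcal K$ with $Q\subset2\mathbb B$ and a Borel set $U\subset\mathcal G$ with $\mu(U)\ge c_1$, such that each $L\in U$ satisfies*

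$$\Delta_{Q,L}(t)\ge\omega(t)\quad\text{for some }t\in(0,1].$$

*Proof* Take $p_j$ and $I$ from Lemma 4.1. Enlarge $\bar s$ to an integer, still depending only on $k$, such that

$$C_0\sum_{s\ge\bar s}h(s)\le\frac12,\qquad n(s)-1\ge\frac s{60k}\quad(s\ge\bar s).$$

Define $a_0:=\bar s$ and $a_{i+1}:=a_i+n(a_i)-1$. The sets $J(a_i)$ partition the integers $j\ge\bar s+2$. Since $a_i$ grows geometrically, there is $T=T(k)$ with $a_{i+T}\ge2ka_i$ for all $i$.

Split the sequence $(a_i)$ according to the residue of $i$ modulo $T$. One of the resulting subsequences, say $s_1,s_2,\dots$, satisfies

$$s_1\le a_T,\qquad s_{i+1}\ge2ks_i,\qquad\sum_i\pi_i=\infty,\quad\text{where }\pi_i:=\sum_{j\in I\cap J(s_i)}p_j.$$

Choose $q$ with $c_0(\pi_1+\dots+\pi_q)\ge1$. Starting from $\mathrm P(s_{q+1},0)$, downward induction with Lemma 4.2 gives

$$\mathrm P\Big(s_i,\ \min\Big\{1,\ c_0\sum_{l=i}^q\pi_l\Big\}-C_0\sum_{l=i}^qh(s_l)\Big)\qquad(1\le i\le q).$$

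In particular $\mathrm P(s_1,\frac12)$ holds.

Put $D:=D_{s_1}\subset\mathbb B$. Integrating over $u$, we find a realization $f$ for which

$$Y:=\{(u,\tau):\|u\|=1,\ \tau\in E(f,D,u)\}$$

has measure at least $c$ in the cylinder $\{\|u\|=1\}\times[-1,1]$. Here $c$ depends only on $k$, because $s_1\le a_T$. Radial projection of this cylinder into the unit sphere is bi-Lipschitz. Hence the lines spanned by the points of $Y$ have invariant measure at least some $c_1=c_1(k)$ among the lines through the origin of $V:=\mathbb R^{k+1}$.

Regard $V$ as a subspace of $\mathbb R^m$, and put

$$Q:=\{(x,w)\in D\times\mathbb R:f(x)\le w\le1\}\subset V.$$

Since $f$ is $1$-Lipschitz and $f(0)=0$, the set $Q$ contains the graph of $f|_D$ and lies in $2\mathbb B$. For almost every $L$ we have $L+V=\mathbb R^m$, and $L\cap V$ is a line. By invariance this line is uniformly distributed in $V$. Let $U$ consist of those $L$ for which it is spanned by a point $(u,\tau)\in Y$. Then $\mu(U)\ge c_1$.

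Let $L\in U$, and take $j\in I$, $r=r_j/2$ and $x$ witnessing $\tau\in E(f,D,u)$. Put $\varepsilon:=p_jr_j^{k+1}$. By (9), the convex function $\chi(t):=f(x+tu)-t\tau$ satisfies

$$0\le\chi(\pm r)-\chi(0)\le\varepsilon.$$

It therefore attains its minimum over $\mathbb R$ at some $t_0\in[-r,r]$, and convexity gives $\chi(t_0)\ge\chi(0)-\varepsilon$. Choose $t_1\in\{-r,r\}$ with $|t_1-t_0|\ge r$. Let $z'$ and $z$ be the points of the graph above $x+t_0u$ and $x+t_1u$. Then

$$\|z-z'\|\ge r,\qquad\operatorname{dist}(z-z',L)\le\chi(t_1)-\chi(t_0)\le2\varepsilon.$$

Since $0\in\partial\chi(t_0)$, some $y\in\partial f(x+t_0u)$ satisfies $\langle y,u\rangle=\tau$. The functional $(y,-1)$ on $V$ vanishes on $L\cap V$ and is maximized over $Q$ at $z'$. It extends to a functional on $\mathbb R^m$ vanishing on $L$. Thus $z'$ is a shadow point. As $2\varepsilon\le1$, the proof is completed by

$$\Delta_{Q,L}(2\varepsilon)\ge r_j/2\ge\omega(2\varepsilon).\qquad\square$$

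We pass from positive measure to full measure by random rotations, a device familiar from Stein's maximal principle [14].

**Theorem 4.1** *Let $2\le k<m$, and let the modulus $\omega$ violate (4). There is a dense $G_\delta$ set $\mathcal K_\omega\subset\mathcal K$ such that, for each $K\in\mathcal K_\omega$ and almost every $L\in\mathcal G$,*

$$\Delta_{K,L}(0)=0\qquad\text{and}\qquad\limsup_{t\downarrow0}\frac{\Delta_{K,L}(t)}{t+\omega(t)}=\infty. \tag{17}$$

*For these $K$ and $L$, the bound (3) fails for every continuous linear $A$ with range $L$ and every $\gamma>0$.*

*Proof* The modulus $\tilde\omega(t):=t+\omega(t)$ also violates (4). This is clear if $\omega(t)\ge t$ near zero. Otherwise $\omega(t)<t$ for arbitrarily small $t$, and for such $t$ we have $\int_0^t\tilde\omega^{-k-1}\ge t(2t)^{-k-1}$. Define

$$V_n(K):=\{L:\Delta_{K,L}(t)>n\,\tilde\omega(t)\text{ for some }t\in(0,1/n)\}.$$

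By Lemma 3.2(a) it suffices to use rational $t$, so these sets are Borel. They decrease with $n$. We show that

$$\mathcal O_n:=\{K\in\mathcal K:\mu(V_n(K))>1-1/n\}$$

is dense and open.

*Density.* Apply Proposition 4.1 to $4^i\tilde\omega$, obtaining $Q_i$ and $U_i$. Let $R_i$ be independent uniformly distributed orthogonal matrices. A fixed $L$ belongs to $R_iU_i$ with probability at least $c_1$, so almost surely it does so for infinitely many $i$. By Fubini's theorem, the $R_i$ can be fixed so that this holds for almost every $L$.

Given $K_0\in\mathcal K$, put

$$K:=K_0+\sum_{i\ge i_0}2^{-i}R_iQ_i.$$

This set tends to $K_0$ as $i_0\to\infty$. If $i\ge i_0$ and $L\in R_iU_i$, Lemma 3.2(c) gives some $t\in(0,1]$ with

$$\Delta_{K,L}(2^{-i}t)\ge2^i\tilde\omega(t)\ge2^i\tilde\omega(2^{-i}t).$$

Hence $\mu(V_n(K))=1$ for every $n$.

*Openness.* Let $K_i\to K$, and fix $L$ with $\Delta_{K,L}(0)=0$. By Proposition 3.1, almost every $L$ qualifies. Let $z,z'$ realize $\Delta_{K,L}(t)$, where $t>0$, and let $\Pi$ be the projection onto $L^\perp$.

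The boundary point $\Pi z'$ of $\Pi K$ is a limit of boundary points of $\Pi K_i$. Thus there are shadow points $z_i'$ of $K_i$ with $\Pi z_i'\to\Pi z'$. Since $K\cap(z'+L)=\{z'\}$, we have $z_i'\to z'$. Choose $z_i\in K_i$ with $z_i\to z$. Lemma 3.2(a) then gives

$$\liminf_i\Delta_{K_i,L}(t)\ge\Delta_{K,L}(t).$$

By Fatou's lemma, $K\mapsto\mu(V_n(K))$ is lower semicontinuous. So $\mathcal O_n$ is open.

By Baire's theorem, $\mathcal K_\omega:=\bigcap_n\mathcal O_n$ is a dense $G_\delta$ set. For $K$ in this set, $\bigcap_nV_n(K)$ has full measure. Together with Proposition 3.1, this proves (17).

Finally, assume (17), and let $z,z'$ realize $\Delta_{K,L}(t)$. Put $b:=-z'$, and choose $x$ so that $Ax$ is the orthogonal projection of $z-z'$ onto $L$. Then $S_b=\ker A$, $d_b(x)\le t$, and

$$\|A\|\operatorname{dist}(x,S_b)\ge\|Ax\|\ge\Delta_{K,L}(t)-t.$$

These parameters $b$ are bounded, so (3) would contradict (17). □

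**Corollary 4.1** *Let $2\le k<m$. Call a modulus $\omega$ admissible if, for every nonempty closed convex $K\subset\mathbb R^m$, the bound (3) holds for almost every $L\in\mathcal G$. Then $\omega$ is admissible if and only if it satisfies (4). In particular:*

(a) *the modulus $t^\theta$, with $\theta>0$, is admissible if and only if $\theta<1/(k+1)$;*

(b) *a modulus equal to $\big(t\log^\beta(1/t)\big)^{1/(k+1)}$ near zero is admissible if and only if $\beta>1$.*

*Proof* Combine Theorems 3.1 and 4.1. □

*Remark 4.1* By Klee's theorem [9], the strictly convex bodies with $C^1$ boundary form a residual subset of $\mathcal K$. Restricting Corollary 4.1 to such bodies therefore does not enlarge the class of admissible moduli.

## 5 Applications to convex multifunctions

Let $\Gamma:\mathbb R^k\rightrightarrows\mathbb R^n$ have a nonempty compact convex graph $\operatorname{Gr}(\Gamma)$. Such a multifunction can be discontinuous at the boundary of its domain. For a matrix $T\in\mathbb R^{k\times n}$, define

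$$\Gamma_T(x):=\{y\in\mathbb R^n:y\in\Gamma(x+Ty)\}.$$

Equivalently, $\Gamma_T^{-1}=\Gamma^{-1}-T$. We consider the estimate

$$\operatorname{dist}(y,\Gamma_T(x'))\le\gamma\,\omega(\|x-x'\|)\quad\text{for all }x,x'\in\operatorname{dom}(\Gamma_T),\ y\in\Gamma_T(x). \tag{18}$$

**Theorem 5.1** *Let $k\ge2$, $n\ge1$, $m=k+n$, and let $\omega$ be a modulus.*

(a) *If (4) holds and $\operatorname{Gr}(\Gamma)\in\mathcal K$, then for Lebesgue almost every $T$ there is $\gamma>0$ satisfying (18).*

(b) *If (4) fails and $\operatorname{Gr}(\Gamma)\in\mathcal K_\omega$, then for Lebesgue almost every $T$ there is no such $\gamma$.*

*Proof* Put $K:=\operatorname{Gr}(\Gamma)$ and $L_T:=\{(Ty,y):y\in\mathbb R^n\}$. The mapping $T\mapsto L_T$ is a smooth chart of $\mathcal G$, so preimages of null sets are null.

(a) Apply Lemma 3.2(b) with $z=(x+Ty,y)$ and $w=(x',0)$. This gives

$$\operatorname{dist}(y,\Gamma_T(x'))\le\Delta_{K,L_T}(\|x-x'\|).$$

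Since $K$ is compact, (8) yields (18) for almost every $T$.

(b) Let $L_T$ satisfy (17), and put $\rho:=1+\|T\|$. Take $z=(x+Ty,y)$ and $z'=(x'+Ty',y')$ realizing $\Delta_{K,L_T}(t/\rho)$. Then $\|x-x'\|\le t$, $y\in\Gamma_T(x)$ and $\Gamma_T(x')=\{y'\}$. If (18) held, Lemma 3.2(a) would give

$$\rho^{-1}\Delta_{K,L_T}(t)\le\|z-z'\|\le t+\rho\|y-y'\|\le t+\rho\gamma\,\omega(t)$$

for all $t>0$. This contradicts (17). □
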